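# Beyond Stability: Step-Size Warm-Up Rebalances Perturbed Gradient Descent for Asymmetric Low-Rank Matrix Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent for asymmetric matrix sensing needs no balancing regularizer when it starts near a balanced solution. We show that a geometric warm-up of the step size, accompanied by small random perturbations, removes the need for such a start. We assume noiseless measurements, a known rank $r$, and a restricted isometry constant $\delta_{2r}$ bounded away from $1/2$ from below. Take any initial factors whose squared norm is at most $\omega$ times the spectral norm of the target. With high probability, a warm-up of length nearly linear in $\log\omega$ brings both factors to the scale set by the final step size, after which plain gradient descent converges linearly. The final step size can be anywhere below the stability threshold of the flattest solution. The warm-up length is also polynomial, with a large degree, in the rank, the condition number, the inverse margins to the two thresholds and the logarithm of the dimension. In contrast, every step size rule that respects the classical stability bound needs $\Omega(\omega^2/r^2)$ iterations in the worst case, although the warm-up exceeds that bound only by a factor $1+o(1)$. The proof uses exact energy identities that control oscillations at the edge of stability without an eigengap.

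**Keywords:** asymmetric low-rank matrix sensing, gradient descent, step-size warm-up, edge of stability

## 1 Introduction

A rank-$r$ matrix $M_\star\in\mathbb R^{n_1\times n_2}$ is often estimated by writing the estimate as $XY^\top$ and running gradient descent on the pair $Z=(X,Y)$:
$$Z_{t+1}=Z_t-\eta_t\nabla f(Z_t).\tag{1}$$
The loss $f$ depends only on the product, which is unchanged when $(X,Y)$ is replaced by $(XP,YP^{-\top})$. The factors of a good estimate can therefore have very different sizes. Tu et al. [1] prevent this by adding a multiple of $\|X^\top X-Y^\top Y\|_F^2$ to the loss.

Ma, Li and Chi [2] proved that this regularizer can be dropped in matrix sensing if the iteration starts close to a balanced solution. They show that the invertible matrix aligning the iterates with the truth hardly moves. This explains why balance is preserved. It leaves open what gradient descent can do when the factors are not balanced to begin with.

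### 1.1 Why is an unbalanced start hard?

For $f(x,y)=\frac12(xy-1)^2$, the curvature at the minimizer $(h,1/h)$ is $h^2+h^{-2}$. When $h$ is large, stability requires a step size of order $h^{-2}$. In the matrix problem one must also rotate the column space of the large factor, and the curvature in that direction is only of order $h^{-2}$. One therefore expects about $h^4$ iterations.

Small steps do not repair this, because gradient flow conserves $X^\top X-Y^\top Y$ [3]. The conservation law that keeps a balanced start balanced also keeps an unbalanced start unbalanced. Large steps break the law, but they can make the iterates diverge.

### 1.2 This paper: can gradient descent create balance?

We study warm-up, in which the step size starts very small and grows by a fixed factor at every iteration. The schedule never looks at the iterates, and we use no regularizer, clipping, normalization or spectral initialization. A small random perturbation is added during the warm-up. Some perturbation is unavoidable in a guarantee for every starting point, since $Z=0$ is a fixed point of (1).

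Let $\omega$ bound the ratio $\|Z_0\|_F^2/\|M_\star\|$. For noiseless matrix sensing with known rank and $\delta_{2r}<1/2$, we prove two results.

- **Warm-up succeeds from every initialization** (Theorem 1). With high probability, it needs a number of iterations nearly linear in $\log\omega$, the other parameters being fixed. If the peak step size is nearly as large as possible, the limit is nearly the flattest global minimizer.
- **Crossing the stability threshold is necessary for this speed** (Theorem 2). Every rule that keeps the step size at most $2/\text{sharpness}$ needs $\Omega(\omega^2/r^2)$ iterations in the worst case. Unperturbed gradient descent with a constant step size either is equally slow or diverges from some admissible start.

The two results can be summarized as follows.

> *A slowly increasing step size does the job of the balancing regularizer. Whenever the factors are too large for the current step size, a small oscillation shrinks them, and this process stays under control across arbitrarily many scales.*

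One could of course rebalance explicitly with a singular value decomposition. As in [2], the question here is what gradient descent achieves by itself.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix or linear map. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\sigma_k(\cdot)$ is the $k$th largest singular value. A pair $Z=(X,Y)\in\mathbb R^{n_1\times r}\times\mathbb R^{n_2\times r}$ has $\|Z\|_F^2=\|X\|_F^2+\|Y\|_F^2$. It is a *factorization* of $M$ if $XY^\top=M$. We set $n=n_1+n_2$. The letters $c,C$, with or without subscripts, denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$.

## 2 Main Results

Let $M_\star$ have rank $r$. Put $\sigma_{\max}=\sigma_1(M_\star)$, $\sigma_{\min}=\sigma_r(M_\star)$ and $\kappa=\sigma_{\max}/\sigma_{\min}$.

### 2.1 Low-rank matrix sensing with warm-up

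We observe $y=\mathcal A(M_\star)$ for a linear map $\mathcal A:\mathbb R^{n_1\times n_2}\to\mathbb R^m$, and minimize
$$f(Z)=\tfrac12\|F(Z)-y\|^2,\qquad F(Z)=\mathcal A(XY^\top).$$

**Definition 1 (RIP).** The restricted isometry constant $\delta=\delta_{2r}$ is the smallest number such that
$$(1-\delta)\|M\|_F^2\le\|\mathcal A(M)\|^2\le(1+\delta)\|M\|_F^2$$
for all $M$ of rank at most $2r$.

With high probability, $m=O(nr)$ suitably normalized Gaussian measurements make $\delta$ smaller than any given constant [4].

The Jacobian of $F$ at $Z$ is $J_Z(H)=\mathcal A(H_XY^\top+XH_Y^\top)$, where $H=(H_X,H_Y)$.

**Definition 2 (Sharpness).** The sharpness at $Z$ is $\lambda(Z)=\|J_Z\|^2$. Its minimum over all factorizations of $M_\star$ is denoted by $\lambda_\star$.

At a global minimizer, $\lambda(Z)$ is the largest Hessian eigenvalue. Hence every global minimizer is linearly unstable for a step size above $2/\lambda_\star$.

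The map $H\mapsto H_XY^\top+XH_Y^\top$ has squared norm $\|X\|^2+\|Y\|^2$, and its values have rank at most $2r$. Therefore
$$(1-\delta)(\|X\|^2+\|Y\|^2)\le\lambda(Z)\le(1+\delta)(\|X\|^2+\|Y\|^2).\tag{2}$$
For $\delta\le1/2$, it follows that $\lambda_\star$ is attained and that $\sigma_{\max}\le\lambda_\star\le3\sigma_{\max}$.

---

**Algorithm 1: Gradient descent with geometric warm-up**

**Input:** $\mathcal A$, $y$ and any $Z_0$.

**Parameters:** peak step size $\bar\eta$, growth rate $\gamma$, warm-up length $T$, perturbation level $\rho$ and margin $\beta$. Put $\eta_t=\bar\eta(1+\gamma)^{t-T}$.

**Warm-up:** for $t=0,\dots,T-1$, draw $\Xi_t$ independently and uniformly from the unit Frobenius ball, and set
$$Z_{t+1}=Z_t-\eta_t\nabla f(Z_t)+\rho\,\eta_t^{-1/2}\,\Xi_t.$$

**Gradient loop:** for $t\ge T$, set $Z_{t+1}=Z_t-(1-\beta)\bar\eta\,\nabla f(Z_t)$.

---

### 2.2 Theoretical guarantee from any initialization

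**Theorem 1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\beta\in(0,1/2]$, $p\in(0,1)$ and $\omega\ge3$. Suppose that*
$$\delta_{2r}\le\tfrac12-\beta,\qquad \beta\le\bar\eta\lambda_\star\le2-\beta,$$
*and that*
$$0<\rho\le\gamma\le(C_0K)^{-C_0},\qquad K=\frac{r\kappa}{\beta}\log\frac{n\log\omega}{\rho p},\qquad T=\Big\lceil\frac2\gamma\log\frac{2\omega}{\gamma}\Big\rceil.\tag{3}$$
*Fix any $Z_0$ with $\|Z_0\|_F^2\le\omega\sigma_{\max}$. With probability at least $1-p$, Algorithm 1 satisfies the following.*

1. *For $0\le t\le T$, we have $\eta_t\lambda(Z_t)\le2+\gamma^{c_0}$.*
2. *For $t\ge T$, we have $\bar\eta\lambda(Z_t)\le2+\gamma^{c_0}$. In particular, $\|X_t\|^2+\|Y_t\|^2\le6/\bar\eta$.*
3. *The iterates converge to a factorization $Z_\infty$ of $M_\star$, and for $t\ge T$,*
$$\|X_tY_t^\top-M_\star\|_F\le\Big(1-\frac{c_0\beta^3}{\kappa^2}\Big)^{t-T}\sigma_{\min}.$$

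Take $\rho=\gamma$ as large as (3) allows. The error then falls below $\tau\sigma_{\min}$ after
$$\mathrm{poly}\Big(r,\kappa,\frac1\beta,\log\frac np,\log\log\omega\Big)\cdot\log\omega+O\Big(\frac{\kappa^2}{\beta^3}\log\frac1\tau\Big)$$
iterations. Much smaller perturbations are also allowed, at a cost polylogarithmic in $1/\rho$. The RIP condition involves neither $\kappa$ nor $\omega$, so $O(nr)$ Gaussian measurements suffice.

The choice $\bar\eta=1/(2\sigma_{\max})$ is always admissible. Since $\|X_\infty\|\|Y_\infty\|\ge\sigma_{\max}$, both limiting factors then have spectral norm of order $\sqrt{\sigma_{\max}}$, whatever their initial sizes. This is the sense in which warm-up rebalances them. The choice $\bar\eta=(2-\beta)/\lambda_\star$ gives
$$\lambda(Z_\infty)\le(1+\beta)\lambda_\star.$$
By taking $\beta$ small, any step size strictly below $2/\lambda_\star$ can be used in the gradient loop.

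The theorem has two limitations. The exponent $C_0$ in our proof is very large, so (3) is not a practical tuning rule. Also, we control only the largest singular values of the factors, which is why the final rate involves $\kappa^2$ where the balanced result of [2] has $\kappa$.

### 2.3 Lower bounds for stable and constant step sizes

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Suppose that $\delta_{2r}\le1/2$, $n_1>r$, $\omega\ge Cr$ and $\alpha\in(0,1]$. Then there is a point $Z_0$ with $\|Z_0\|_F^2\le\omega\sigma_{\max}$ and $\|X_0Y_0^\top-M_\star\|_F=\alpha\sigma_{\min}$ for which the following hold.*

*(a) Every sequence $Z_{t+1}=Z_t-\eta_t\nabla f(Z_t)+\xi_t$ with*
$$0\le\eta_t\lambda(Z_t)\le2,\qquad\|\xi_t\|_F\le\alpha\kappa^{-1}\omega^{-3}\sqrt{\sigma_{\max}}$$
*satisfies $\|X_tY_t^\top-M_\star\|_F\ge\alpha\sigma_{\min}/2$ for all $t\le c(\omega/r)^2$. The step sizes and perturbations may be chosen adaptively.*

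*(b) For every constant step size, unperturbed gradient descent either obeys the same lower bound from $Z_0$, or diverges from another point with $\|Z\|_F^2\le\omega\sigma_{\max}$.*

To compare the theorems, fix the instance, take $\rho=\omega^{-5}$ and $\gamma=(C_0K)^{-C_0}$, and let $\omega\to\infty$. The perturbations in Algorithm 1 have norm $O(\omega^{-4}/\gamma)$, which part (a) permits. With probability at least $1-p$, Algorithm 1 halves the error in $\mathrm{polylog}(\omega)$ steps while the product of step size and sharpness stays below $2+o(1)$. Capping this product at exactly $2$ raises the cost to $\Omega(\omega^2)$.

## 3 Related Work

The balancing-free guarantee of [2] is local, and a general framework for nonconvex low-rank estimation has since been developed by Cui and Xu [5]. Global results for unregularized asymmetric factorization and sensing [3, 6, 7, 8] use suitably scaled random initializations. Josz [9] treats bounded sets of initial points, with a step size that depends on the set. Perturbed gradient descent [10, 11] can start anywhere, but its step size and iteration bounds depend polynomially on the size of the initial point. We know of no earlier guarantee for unregularized factored gradient descent that is polylogarithmic in this size.

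The closest work on large steps is by Wang, Chen, Zhao and Tao [12], who identified their balancing effect and proved convergence for scalar and certain rank-one factorization problems. Liang and Montúfar [13] and Moon [14] give explicit convergence regions in such problems. These results use a fixed step size that must shrink as the initial point grows. Theorem 1 covers every rank and incomplete measurements, and its final step size does not depend on the initial point.

The underlying oscillations are known as catapults [15] and as the edge of stability [16]. Damian, Nichani and Lee [17] explained how one unstable direction reduces the sharpness. Central flows [18] model several such directions, and Berthier [19] derives them perturbatively. MacDonald et al. [20, 21] prove local convergence results near a smooth manifold of minimizers. Such a manifold is not available for the early part of our warm-up: at the scale of very large factors, the solution set looks like the singular cone $\{XY^\top=0\}$.

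Gilmer et al. [22] and Kalra and Barkeshli [23] observed that warm-up moves neural networks into flatter regions through such instabilities. Theorem 1 establishes this mechanism for matrix sensing. Analyses of warm-up under generalized smoothness, such as [24], instead keep the iteration in a descent regime.

Three ingredients of our proof adapt earlier ideas. Lemma 3 uses the coupling argument of Jin et al. [10], applied to both ends of the spectrum. Lemma 6 is a quantitative form of known landscape results [25, 26, 27], and we claim no novelty for the threshold $1/2$. The convexity in Lemma 7 is of Kempf–Ness type [28]; geodesic convexity of sharpness in scalar factorization was noted in [20].

## 4 Proof of Theorem 1

We first show that the iteration stays under control for a long window of time whenever a strictly stable solution is nearby. We then chain these windows across all scales. The stable solutions come from shrinking both factors while the target is negligible, and from invertible transforms afterwards. All lemmas are proved in the appendix.

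### 4.1 Rescaling and one-step identities

Write $F(Z)=B(Z,Z)$, where $B(Z,H)=\frac12J_Z(H)$ is symmetric and bilinear. The adjoint of the Jacobian is $J_Z^*z=(\mathcal A^*(z)Y,\ \mathcal A^*(z)^\top X)$. The RIP gives
$$\|B(Z,H)\|\le\|Z\|_F\|H\|_F,\qquad\big|\sqrt{\lambda(Z)}-\sqrt{\lambda(Z')}\big|\le2\|Z-Z'\|_F.\tag{4}$$
By duality it also gives
$$\|\mathcal A^*(z)S\|_F\le2\|z\|\|S\|\quad\text{whenever }\operatorname{rank}S\le r,\tag{5}$$
and the same bound for $\mathcal A^*(z)^\top$.

Put $W_t=\sqrt{\eta_t}Z_t$ and $\varphi_t(W)=\frac12\|F(W)-\eta_ty\|^2$. Then $\lambda(W_t)=\eta_t\lambda(Z_t)$, and the warm-up becomes
$$W_{t+1}=\sqrt{1+\gamma}\,\big(W_t-\nabla\varphi_t(W_t)+\rho\,\Xi_t\big).\tag{6}$$
For the analysis we continue (6) up to time $T+1/\gamma$, which does not affect $W_0,\dots,W_T$. On this range $\eta_t\|y\|\lesssim\sqrt r$. The Hessian is
$$\nabla^2\varphi_t(W)[H,H]=\|J_WH\|^2+2\langle F(W)-\eta_ty,F(H)\rangle.\tag{7}$$

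We use three scales:
$$\varepsilon_1=\gamma^{1/1000},\qquad\varepsilon_2=\varepsilon_1^{90},\qquad\varepsilon_3=\varepsilon_1^{30}.$$
For large $C_0$, the quantity $K\varepsilon_1^{0.01}$ is below any prescribed constant. We use this throughout to absorb constants and factors of $r$, $\kappa$ and $1/\beta$ into small powers of the scales.

Over a window we replace $\eta_ty$ by a fixed vector $b$. Given $b$, define the following functions of $W$:
$$e=F(W)-b,\qquad g=J_W^*e,\qquad\chi=\langle e,F(g)\rangle,\qquad W^+=W-g.$$
A superscript $+$ denotes evaluation at $W^+$. We also put
$$s=e+e^+,\qquad v=g+g^+.$$
These sums cancel the part of the motion that alternates in sign. By (2) and (6), whenever $\lambda(W_t)\le12$,
$$W_{t+1}=W_t^++\xi_t,\qquad\|\xi_t\|_F\lesssim\gamma\sqrt r+\|\eta_ty-b\|.\tag{8}$$

Let $R$ be a reference point with $F(R)=b$, and write $\Delta=W-R$. Since $F$ is quadratic,
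$$e=J_R\Delta+F(\Delta),\qquad\langle g,\Delta\rangle=\|e\|^2+\langle e,F(\Delta)\rangle,\qquad e^+=e-J_Wg+F(g).\tag{9}$$
Define a corrected distance and a corrected loss by
$$\mathcal V=\|\Delta\|_F^2-\langle e,F(\Delta)\rangle-\tfrac14\|e\|^2,\qquad\mathcal Q=\tfrac12\|e\|^2-\tfrac14\|g\|_F^2.$$

**Lemma 1 (Energy identities).** *For every $W$,*
$$\mathcal V^+-\mathcal V=-\|e\|^2+\tfrac12\|J_R^*e\|_F^2-\tfrac12\|J_\Delta^*e\|_F^2-\tfrac14\|s\|^2-\langle s,F(\Delta^+)\rangle+\tfrac32\chi,\tag{10}$$
$$\mathcal Q^+-\mathcal Q=-\tfrac14\|v\|_F^2+\chi-\tfrac12\langle s,F(g)\rangle,\tag{11}$$
$$\chi+\chi^+=\langle s,F(g^+)\rangle+\langle e,B(v,g-g^+)\rangle,\qquad v=J_{W^+}^*s+J_g^*e.\tag{12}$$

The sign of the first two terms of (10) is governed by the sharpness at $R$. Their sum is nonpositive when $R$ is stable, however many unstable directions there are at $W$. Identity (12) shows that the cubic term $\chi$ nearly cancels over two steps.

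### 4.2 One window at the edge of stability

For a scale $\varepsilon$, put $N(\varepsilon)=\lceil\varepsilon^{-1.9}\rceil$ and $\ell(\varepsilon)=\lceil\varepsilon^{-1.05}\rceil$.

**Definition 3.** A time $t$ is *$\varepsilon$-calm* if $\|W_{t+k}-W_t\|_F\le\varepsilon^{1.1}$ for all $0\le k\le\ell(\varepsilon)$.

**Lemma 2 (Confinement).** *Let $\varepsilon$ be smaller than an absolute constant, and let $N=N(\varepsilon)$. Suppose that*
$$F(R)=b,\quad\lambda(R)\le2-\varepsilon,\quad\|W_0-R\|_F\le\varepsilon^{0.98},\quad\|e(W_0)\|\le\varepsilon^{1.25}.\tag{13}$$
*Let $W_{t+1}=W_t^++\xi_t$ for $t<N$, where $\|\xi_t\|_F\le\varepsilon^5$ whenever $\|W_t-R\|_F\le1$. Then the following hold.*

*(a) We have $\|W_t-R\|_F\le3\varepsilon^{0.98}$ for all $t\le N$. Moreover, for $0\le i\le j\le N$,*
$$\sum_{t<N}\|e(W_t)\|^2\lesssim\varepsilon^{0.96},\qquad\Big|\sum_{i\le t<j}\chi(W_t)\Big|\lesssim\varepsilon^{2.44}.$$

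*(b) Some time $t\in[N/2,3N/4]$ is $\varepsilon$-calm and satisfies $\|e(W_t)\|\le\varepsilon^{1.4}$.*

The next lemma is the only place where randomness is used.

**Lemma 3 (Calm times are nearly stable).** *With probability at least $1-p$, the sequence (6) has the following property for all $\varepsilon\in\{\varepsilon_1,\varepsilon_2,\varepsilon_3\}$ and all $t\le T+1/\gamma-\ell(\varepsilon)$. If $t$ is $\varepsilon$-calm and $\lambda(W_t)\le3$, then*
$$-\varepsilon I\preceq\nabla^2\varphi_t(W_t)\preceq(2+\varepsilon)I.$$

We work on this event from now on, and combine the two lemmas as follows. Let $\varepsilon\in\{\varepsilon_1,\varepsilon_3\}$ and $t_0\le T$. Suppose that (13) holds with $W_{t_0}$ in place of $W_0$, and that $\|\eta_ty-b\|\le\varepsilon^{5.5}$ on the window $[t_0,t_0+N]$. By (8), Lemma 2 applies. Throughout the window we obtain
$$\lambda(W_t)\le2+C\varepsilon^{0.98},\qquad\|F(W_t)-\eta_ty\|\lesssim\varepsilon^{0.98}.\tag{14}$$
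At the calm time $t'\in[t_0+N/2,t_0+N]$, Lemma 3 and (7) give the stronger bounds
$$\lambda(W_{t'})\le2+2\varepsilon,\qquad\|F(W_{t'})-b\|\le\varepsilon^{1.4}.\tag{15}$$
To start another window at $t'$, we need a new reference point.

### 4.3 Geometry of the factors

In this subsection $W=(X,Y)$. Let $d(W)$ be the Frobenius distance from $W$ to the cone $\{XY^\top=0\}$.

**Lemma 4 (Attraction to the cone).** *Let $b=0$ and $\Psi=d^2-\frac12\|e\|^2$. Then*
$$\Psi^+\le\Psi-\tfrac12\|s\|^2+\chi.$$
*If $\lambda(W)\le3$, then also $d(W)^2\lesssim\sqrt r\,(\|s\|+\|e\|^2)$.*

The balancing regularizer now appears as part of a Lyapunov function for the unregularized iteration.

**Lemma 5 (Descent of a regularized loss).** *There are constants $c_1,c_2,c_3>0$ such that the function*
$$\Phi=\mathcal Q+c_1\|X^\top X-Y^\top Y\|_F^2$$
*satisfies $\Phi^+\le\Phi-c_3\|g\|_F^2$ whenever $\lambda(W)\le3$ and $\|e\|+\|XY^\top\|\le c_2$.*

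**Lemma 6 (Approximate second-order points).** *Let $M^\circ$ have rank at most $r$, and let $\varphi(W)=\frac12\|\mathcal A(XY^\top-M^\circ)\|^2$. Suppose that $\lambda(W)\le3$, $\|\nabla\varphi(W)\|_F\le\theta^2$ and $\nabla^2\varphi(W)\succeq-\theta^2I$, where $0<\theta\le1$. Then*
$$\|XY^\top-M^\circ\|_F\lesssim\frac{\sqrt r\,\theta}{1-2\delta}.$$

**Lemma 7 (Flattening by invertible transforms).** *Let $M$ have rank $r$ with $\sigma_r(M)\ge\sigma$, where $0<\sigma\le1$.*

*(a) If $\lambda(W)\le3$ and $\|XY^\top-M\|_F\le\sigma/2$, then some factorization $R$ of $M$ satisfies $\|W-R\|_F\le9\|XY^\top-M\|_F/\sigma$.*

*(b) Let $R_0,R_1$ be factorizations of $M$ with sharpness at most $3$, and let $0\le u\le1/\log(9/\sigma)$. Then some factorization $R_u$ of $M$ satisfies*
$$\lambda(R_u)\le(1-u)\lambda(R_0)+u\lambda(R_1),\qquad\|R_u-R_0\|_F\lesssim u\sqrt r\log(9/\sigma).$$

### 4.4 Analysis of the warm-up

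The choice of $T$ gives $\eta_0\le\gamma/(\omega\sigma_{\max})$. Hence $\|W_0\|_F^2\le\gamma$ and $\eta_0\|M_\star\|_F\le\gamma\sqrt r$. On the other hand, $\eta_T\|M_\star\|_F\ge\beta/3$. Let $t_1$ be the last time at which $\eta_t\|M_\star\|_F\le\varepsilon_1^6$. Then $1/\gamma\le t_1<T$.

**Stage 1: shrinking the factors.** Take $\varepsilon=\varepsilon_1$ and $b=0$. Call $t$ a *checkpoint* if
$$\lambda(W_t)\le2+2\varepsilon,\qquad\|F(W_t)\|\le\varepsilon^{1.25},\qquad\Psi(W_t)\le\varepsilon^2.\tag{16}$$
Time $0$ is a checkpoint. We show that every checkpoint $t_0\le t_1$ starts a window that contains a later one.

By (16), the point $R_0$ of the cone nearest to $W_{t_0}$ lies within distance $\sqrt2\,\varepsilon$. By (4), $\lambda(R_0)\le2(1+2.5\varepsilon)^2$. The point $R=(1-3\varepsilon)R_0$ is also in the cone, and
$$\lambda(R)\le2-\varepsilon,\qquad\|W_{t_0}-R\|_F\lesssim\varepsilon\sqrt r.$$
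Thus (13) holds. On the window we have $\|\eta_ty\|\lesssim\varepsilon^6$, so (14) and (15) follow. This gives the first two conditions of (16) at $t'$.

For the third condition, write $\Psi_t,s_t,e_t$ for the values at $W_t$. Lemma 4 and Lemma 2(a) give, for $t_0\le i\le t'$,
$$\Psi_{t'}\le\Psi_i-\tfrac12\sum_{i\le t<t'}\|s_t\|^2+C\varepsilon^{2.44}.\tag{17}$$
Here the errors $\xi_t$ contribute only $O(N\varepsilon^5)$, because $\Psi$ is $O(1)$-Lipschitz near $R$.

If $\Psi_i\le\varepsilon^2/2$ for some such $i$, then (17) gives $\Psi_{t'}\le\varepsilon^2$. Otherwise, Lemma 4 gives $\|s_t\|+\|e_t\|^2\gtrsim\varepsilon^2/\sqrt r$ for all $t\in[t_0,t')$. The average of $\|e_t\|^2$ over these times is $O(\varepsilon^{2.86})$. By Cauchy–Schwarz,
$$\sum_{t_0\le t<t'}\|s_t\|^2\gtrsim N\varepsilon^4/r\ge\varepsilon^{2.1}/r.$$
This dominates the error term in (17), so $\Psi_{t'}\le\Psi_{t_0}\le\varepsilon^2$.

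In both cases $t'$ is a checkpoint. By induction, (14) holds with $\varepsilon=\varepsilon_1$ for all $t\le t_1$.

**Stage 2: finding the target.** Put $L=\lceil\varepsilon_2^{-5}\rceil$ and consider the interval $[t_1-L,t_1]$, now with $b=\eta_{t_1}y$. Stage 1 shows that Lemma 5 applies at every time in this interval. Since $\gamma\le\varepsilon_2^{11}$, (8) gives
$$\|\xi_t\|_F\lesssim\gamma L\sqrt r\lesssim\varepsilon_2^6\sqrt r.$$
Near these iterates, $|\Phi|\lesssim r$ and $\Phi$ is $O(\sqrt r)$-Lipschitz. Summing Lemma 5 therefore yields
$$\sum_{t_1-L\le t<t_1}\|g(W_t)\|_F^2\lesssim r.$$

Split the interval into blocks of length $\ell=\ell(\varepsilon_2)$. On some block, starting at a time $t_2$, the corresponding sum is $O(r\ell/L)$. On that block,
$$\sum_t\|g(W_t)\|_F\lesssim\ell\sqrt{r/L}\lesssim\sqrt r\,\varepsilon_2^{1.45}.$$
Hence $t_2$ is $\varepsilon_2$-calm, and $\|\nabla\varphi_{t_2}(W_{t_2})\|_F\le\varepsilon_2$. Apply Lemma 3, and then Lemma 6 with $\theta=\sqrt{\varepsilon_2}=\varepsilon_3^{1.5}$. Together with (7), they show that $t=t_2$ satisfies
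$$\lambda(W_t)\le2+2\varepsilon_3,\qquad\|F(W_t)-\eta_ty\|\le\varepsilon_3^{1.25}.\tag{18}$$

**Stage 3: moving along the solution set.** Take $\varepsilon=\varepsilon_3$ and $\sigma=\varepsilon_1^7$. For $t\ge t_2$ we have $\sigma_r(\eta_tM_\star)\gtrsim\varepsilon_1^6/(\kappa\sqrt r)$, and hence $\sigma_r(\eta_tM_\star)\ge\sigma$.

Suppose that (18) holds at some $t_0\in[t_2,T]$, and put $b=\eta_{t_0}y$. Lemma 7(a) gives a factorization $R_0$ of $\eta_{t_0}M_\star$ with
$$\|W_{t_0}-R_0\|_F\le13\varepsilon^{1.25}/\sigma\le\varepsilon.$$
By (4), $\lambda(R_0)\le2+8\varepsilon$. Rescaling a flattest factorization of $M_\star$ gives a factorization $R_1$ of $\eta_{t_0}M_\star$ with $\lambda(R_1)=\eta_{t_0}\lambda_\star\le2-\beta$. Lemma 7(b), with $u=9\varepsilon/\beta$, then gives a factorization $R$ with
$$\lambda(R)\le2-\varepsilon,\qquad\|W_{t_0}-R\|_F\lesssim\beta^{-1}\sqrt r\,\varepsilon\log(1/\varepsilon).$$
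Thus (13) holds.

On the window, $\|\eta_ty-b\|\lesssim\gamma N\sqrt r$, which is below $\varepsilon^{5.5}$. So (14) holds there, and (15) implies (18) at the later time $t'$. By induction, (14) holds with $\varepsilon=\varepsilon_3$ for all $t\in[t_2,T]$. Since $t_2\le t_1$, this proves the first claim of Theorem 1.

### 4.5 Analysis of the gradient loop

Let $\eta=(1-\beta)\bar\eta$. For $t\ge T$, redefine $W_t=\sqrt\eta\,Z_t$ and $b=\eta y$, so that $W_{t+1}=W_t^+$ exactly. Put $\sigma=\beta/(6\kappa)$, which is at most $\sigma_r(\eta M_\star)$. Stage 3 gives
$$\lambda(W_T)\le(1-\beta)(2+C\varepsilon_3^{0.98}),\qquad\|e_T\|\lesssim\varepsilon_3^{0.98}.$$

Suppose inductively that $\|W_t-W_T\|_F\le\varepsilon_3^{0.92}$ and $\|e_t\|\le\|e_T\|$. Then
$$\lambda(W_t)\le(1-\beta)(2+\varepsilon_3^{0.9})\le2-\beta.\tag{19}$$
Lemma 7(a) gives a factorization $R$ of $\eta M_\star$ with $\|W_t-R\|_F\lesssim\|e_t\|/\sigma$. By (9), $\langle g_t,W_t-R\rangle\ge\|e_t\|^2/2$, and therefore $\|g_t\|_F\gtrsim\sigma\|e_t\|$. The last identity of (9) now yields
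$$\|e_{t+1}\|^2\le\|e_t\|^2-\beta\|g_t\|_F^2+C\|e_t\|\|g_t\|_F^2\le(1-c\beta\sigma^2)\|e_t\|^2.$$
The total length of the steps up to time $t+1$ is at most $C\|e_T\|/(\beta\sigma^2)\le\varepsilon_3^{0.92}$, which closes the induction.

Inequality (19) and (2) give the second claim. The geometric decay of $e_t$, the RIP and the finite path length give the third. ∎

## 5 Proof of Theorem 2

By rescaling we may assume $\sigma_{\max}=1$. Let $u_1,\dots,u_r$ be the left singular vectors of $M_\star$, and let $u_0$ be a unit vector orthogonal to them. Put $h^2=\omega/(100r)$ and
$$U_0=\big[u_1,\dots,u_{r-1},\ \sqrt{1-\alpha^2}\,u_r+\alpha u_0\big],\qquad X_0=hU_0,\qquad Y_0=h^{-1}M_\star^\top U_0.$$
Then $\|Z_0\|_F^2\le2rh^2\le\omega$, and the initial error equals $\alpha\sigma_{\min}$.

**Part (a).** Write $e_t=F(Z_t)-y$. We prove by induction that, for $t\le ch^4$,
$$\|X_t-X_0\|_F\le\alpha h/4,\qquad\|e_t\|\le3\alpha\sigma_{\min}.\tag{20}$$
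Under (20), the singular values of $X_t$ lie in $[3h/4,5h/4]$, and $\|Y_t\|\le\|X_tY_t^\top\|/\sigma_r(X_t)\lesssim1/h$. Since $h$ is large, (2) gives
$$h^2/4\le\lambda(Z_t)\le3h^2.\tag{21}$$
In particular, $\eta_t\le8h^{-2}$. By (5), the gradients in $X$ and in $Y$ have norms $O(\|e_t\|/h)$ and $O(h\|e_t\|)$, respectively. Hence $\|X_{t+1}-X_t\|_F\lesssim\alpha h^{-3}$.

Before the perturbation is added, the new residual is
$$(I-\eta_tJ_{Z_t}J_{Z_t}^*)e_t+\eta_t^2F(\nabla f(Z_t)).$$
The first term has norm at most $\|e_t\|$, because $0\le\eta_t\lambda(Z_t)\le2$. The second has norm $O(h^{-4}\|e_t\|^2)$, and the perturbation contributes $O(h\|\xi_t\|_F)$. Thus
$$\|e_{t+1}\|\le\|e_t\|+C\alpha\sigma_{\min}h^{-4}.$$
Since $\|e_0\|\le2\alpha\sigma_{\min}$, summing these increments proves (20) for small $c$.

Let $X_tz$ be the projection of $u_r$ onto the column space of $X_t$. Then $\|z\|\le2/h$, so
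$$\|u_r-X_tz\|\ge\|u_r-X_0z\|-\alpha/2\ge\alpha/2.$$
Applying $X_tY_t^\top-M_\star$ to the $r$th right singular vector of $M_\star$ shows that the error is at least $\alpha\sigma_{\min}/2$.

**Part (b).** If $\eta\le40/\omega$, then (21) gives $\eta\lambda(Z_t)\le2$ at every step of the induction above, so the same bound holds.

If $\eta>40/\omega$, start from factors whose first columns $x,z$ have squared norm $\omega/2$ and whose other columns vanish. The other columns stay zero. As long as $\|x\|^2,\|z\|^2\ge\omega/2$, the RIP gives
$$\langle x,\nabla_xf\rangle=\langle z,\nabla_zf\rangle\ge\tfrac12\|x\|^2\|z\|^2-\tfrac32\sqrt r\,\|x\|\|z\|\ge\tfrac14\|x\|^2\|z\|^2.$$
Therefore $\langle x-\eta\nabla_xf,x\rangle\le-4\|x\|^2$, and likewise for $z$. Both norms grow by a factor of at least $4$ at every step. ∎

## 6 Conclusions

For noiseless matrix sensing with known rank and $\delta_{2r}<1/2$, slightly perturbed gradient descent with a slow geometric warm-up needs neither a balancing regularizer nor a good initial point. Its cost is nearly logarithmic in the initial scale $\omega$, while every stable step size rule has worst-case cost at least quadratic in $\omega$. Several questions remain.

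- *The fastest safe warm-up.* Our bound on $\gamma$ is very conservative. It would be useful to know how $\gamma$ must depend on $r$, $\kappa$ and the perturbation level.
- *Removing the perturbation.* We do not know whether a random initial point can replace the perturbations under a schedule fixed in advance.
- *Other models.* Lemma 1 holds for every quadratic map $F$. An extension to matrix completion would need substitutes for (2) and for the geometric lemmas of Section 4.3.

## Appendix A: Proof of Lemma 1

The last identity of (9) gives
$$\langle s,e\rangle=2\|e\|^2-\|g\|_F^2+\chi,\qquad\|e^+\|^2-\|e\|^2=\|s\|^2-2\langle s,e\rangle.\tag{22}$$
The second identity of (9) gives
$$\|\Delta^+\|_F^2-\|\Delta\|_F^2=-2\|e\|^2-2\langle e,F(\Delta)\rangle+\|g\|_F^2.$$
Using $e^+=s-e$ and $F(\Delta^+)=F(\Delta)-J_\Delta g+F(g)$, we also have
$$\langle e,F(\Delta)\rangle-\langle e^+,F(\Delta^+)\rangle=2\langle e,F(\Delta)\rangle-\langle J_\Delta^*e,g\rangle+\chi-\langle s,F(\Delta^+)\rangle.$$
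Add the last two displays and subtract $\frac14(\|e^+\|^2-\|e\|^2)$, evaluated by (22). This gives
$$\mathcal V^+-\mathcal V=-\|e\|^2+\tfrac12\|g\|_F^2-\langle J_\Delta^*e,g\rangle-\tfrac14\|s\|^2-\langle s,F(\Delta^+)\rangle+\tfrac32\chi.$$
Since $g-J_\Delta^*e=J_R^*e$, completing the square proves (10).

Let $\bar W=W-g/2$. Then $e^+-e=-J_{\bar W}g$ and $v=J_{\bar W}^*s+\frac12J_g^*(2e-s)$. Since $J_gg=2F(g)$,
$$\tfrac12(\|e^+\|^2-\|e\|^2)=-\tfrac12\langle J_{\bar W}^*s,g\rangle=-\tfrac12\langle v,g\rangle+\chi-\tfrac12\langle s,F(g)\rangle.$$
Subtracting $\frac14(\|g^+\|_F^2-\|g\|_F^2)=\frac14\|v\|_F^2-\frac12\langle v,g\rangle$ proves (11).

Finally, $\chi+\chi^+=\langle s,F(g^+)\rangle+\langle e,F(g)-F(g^+)\rangle$, and $F(g)-F(g^+)=B(v,g-g^+)$. Also $g^+=J_{W^+}^*s-(J_W-J_g)^*e$. These identities prove (12). ∎

## Appendix B: Proof of Lemma 2

Put $\nu=\varepsilon^{0.98}$, and let a subscript $t$ denote evaluation at $W_t$. On a ball of constant radius around $R$, (4) gives
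$$\|g\|_F,\ \|e^+\|,\ \|g^+\|_F\lesssim\|e\|\lesssim\|\Delta\|_F.$$
The maps $e,g,\chi,\mathcal V,\mathcal Q$ are $O(1)$-Lipschitz there. Replacing $W_t^+$ by $W_{t+1}$ therefore changes each of them by $O(\varepsilon^5)$. By (9) and $\lambda(R)\le2$,
$$\tfrac13\|\Delta\|_F^2\le\mathcal V\le2\|\Delta\|_F^2\qquad\text{when }\|\Delta\|_F\lesssim\nu.\tag{23}$$

**Part (a).** Suppose that $\|\Delta_t\|_F\le3\nu$ for all $t<k$, where $1\le k\le N$. Then $\|\Delta_k\|_F\lesssim\nu$. For $t<k$, (12) gives
$$|\chi_t+\chi_{t+1}|\lesssim\|s_t\|\|e_t\|^2+\|e_t\|^4+\varepsilon^5.$$
Since $|\chi_t|\lesssim\nu^3$ for $t\le k$, it follows that for $0\le i\le j\le k$,
$$\Big|\sum_{i\le t<j}\chi_t\Big|\lesssim\nu^3+N\varepsilon^5+\sum_{t<k}\big(\|s_t\|\|e_t\|^2+\|e_t\|^4\big).\tag{24}$$

Now sum (10) over $t<k$. Its first two terms add up to at most $-\frac\varepsilon2\|e_t\|^2$. The terms linear in $s_t$, including those from (24), are bounded by
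$$C\nu^2\|s_t\|\le\tfrac18\|s_t\|^2+C'\nu^4.$$
Therefore
$$\mathcal V_k+\frac\varepsilon2\sum_{t<k}\|e_t\|^2+\frac18\sum_{t<k}\|s_t\|^2\le2\nu^2+C(N\nu^4+\nu^3+N\varepsilon^5)\le3\nu^2.\tag{25}$$
By (23), $\|\Delta_k\|_F\le3\nu$. By induction, (24) and (25) hold with $k=N$. They give
$$\sum_t\|e_t\|^2\lesssim\nu^2/\varepsilon=\varepsilon^{0.96},\qquad\sum_t\|e_t\|^4\lesssim\nu^4/\varepsilon.$$
By Cauchy–Schwarz,
$$\sum_t\|s_t\|\|e_t\|^2\lesssim\nu^3/\sqrt\varepsilon=\varepsilon^{2.44}.$$
Substituting into (24) finishes part (a).

**Part (b).** We have $\mathcal Q_0\le\varepsilon^{2.5}$. By (4),
$$\mathcal Q_N\ge\tfrac14(2-\lambda(W_N))\|e_N\|^2\ge-C\nu^3.$$
Summing (11) and using the preceding bounds gives $\sum_{t<N}\|v_t\|_F^2\lesssim\varepsilon^{2.44}$.

Choose an integer $t$ uniformly from $[N/2,3N/4]$, and write $\ell=\ell(\varepsilon)$. Then
$$\mathbb E\|e_t\|^2\lesssim\varepsilon^{2.86},\qquad\mathbb E\sum_{k<\ell}\|v_{t+k}\|_F\lesssim\ell\,(\varepsilon^{2.44}/N)^{1/2}\lesssim\varepsilon^{1.12}.$$
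By Markov's inequality, some $t$ satisfies both bounds up to a factor of $3$. In particular, $\|e_t\|\le\varepsilon^{1.4}$. Since $W_{j+2}-W_j=-v_j+O(\varepsilon^5)$, every $k\le\ell$ satisfies
$$\|W_{t+k}-W_t\|_F\le\|g_t\|_F+\sum_{j<\ell}\|v_{t+j}\|_F+C\ell\varepsilon^5\le\varepsilon^{1.1}.$$
So $t$ is $\varepsilon$-calm. ∎

## Appendix C: Proof of Lemma 3

Fix $t$ and $\varepsilon$, and put $\ell=\ell(\varepsilon)$. Condition on all perturbations except $\Xi_t$; this determines $W_t$. Suppose that $\lambda(W_t)\le3$ and that $S=I-\nabla^2\varphi_t(W_t)$ has norm $q>1+\varepsilon$. Let $H$ be a unit eigenvector of $S$ with eigenvalue $\pm q$. We bound the conditional probability that $t$ is calm.

Suppose that two values of $\Xi_t$ differ by $aH$ and both make $t$ calm. Let $D_k$ be the difference of the two trajectories at time $t+k$. Then
$$D_1=\sqrt{1+\gamma}\,\rho aH,\qquad D_{k+1}=\sqrt{1+\gamma}\,(S+E_k)D_k.$$
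Here $E_k$ is $\nabla^2\varphi_t(W_t)$ minus the average of $\nabla^2\varphi_{t+k}$ over the segment joining the two iterates. By calmness and (7),
$$\|E_k\|\le C(\varepsilon^{1.1}+\gamma\ell\sqrt r)\le\frac1{4\ell}.$$

The product of the $\ell-1$ factors $S+E_k$ differs from $S^{\ell-1}$ in norm by at most
$$\Big(q+\frac1{4\ell}\Big)^{\ell-1}-q^{\ell-1}\le\tfrac12q^{\ell-1}.$$
Hence $\|D_\ell\|_F\ge\frac12q^{\ell-1}\rho|a|$. Calmness gives $\|D_\ell\|_F\le1/2$, so
$$|a|\le a_0:=\rho^{-1}\exp(-\varepsilon^{-0.05}/2).$$

The values of $\Xi_t$ that make $t$ calm thus meet each line parallel to $H$ in a set of diameter at most $a_0$. The ratio of the volumes of the unit balls in dimensions $nr-1$ and $nr$ is at most $\sqrt{nr}$. By Fubini's theorem, the conditional probability is at most $a_0\sqrt{nr}$.

There are $O(\rho^{-2}\log\omega)$ pairs $(t,\varepsilon)$, and $\varepsilon^{-0.05}$ exceeds a large multiple of $K$. A union bound finishes the proof. ∎

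## Appendix D: Proof of Lemma 4

The cone is the union of the subspaces $\{(X'\Pi,\ Y'(I-\Pi))\}$ over all orthogonal projectors $\Pi$ of $\mathbb R^r$. A nearest point to $W$ therefore has the form $R=(X\Pi,\ Y(I-\Pi))$. The difference $\Delta=(X(I-\Pi),\ Y\Pi)$ satisfies $F(\Delta)=0$. By (9) and (22),
$$d(W^+)^2\le\|\Delta-g\|_F^2=d(W)^2-2\|e\|^2+\|g\|_F^2=d(W)^2-\langle s,e\rangle+\chi.$$
Subtracting half of the second identity in (22) proves the first claim.

Put $S_1=X^\top X$ and $S_2=Y^\top Y$. Minimizing over $\Pi$ gives
$$d(W)^2=\tfrac12\big(\operatorname{Tr}S_1+\operatorname{Tr}S_2-\|S_1-S_2\|_*\big).$$
The Powers–Størmer inequality [29] states that $\|S_1^{1/2}-S_2^{1/2}\|_F^2\le\|S_1-S_2\|_*$ for positive semidefinite matrices. Hence, for every $W$,
$$d(W)^2\le\operatorname{Tr}(S_1^{1/2}S_2^{1/2})\le\|XY^\top\|_*\le\sqrt{2r}\,\|F(W)\|.$$
Apply this at $\bar W=W-g/2$, where $F(\bar W)=s/2-F(g)/4$. The second claim follows from $d(W)\le d(\bar W)+\|g\|_F/2$ and $\|g\|_F^2\le3\|e\|^2$. ∎

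## Appendix E: Proof of Lemma 5

Write $J=J_W$, $g=(G_X,G_Y)$, $D=X^\top X-Y^\top Y$ and $\mu=\|e\|+\|XY^\top\|$. We may assume $\mu\le1$. Since $X^\top G_X=G_Y^\top Y$,
$$D^+-D=G_X^\top G_X-G_Y^\top G_Y.$$
Consequently,
$$\begin{aligned}\|D^+\|_F^2-\|D\|_F^2\le{}&2\big(\|G_XX^\top\|_F^2+\|G_YY^\top\|_F^2\big)\\&-2\big(\|G_XY^\top\|_F^2+\|G_YX^\top\|_F^2\big)+\|g\|_F^4.\end{aligned}\tag{26}$$

Expanding $g^+=(J-J_g)^*e^+$ with (9) gives
$$2g=J^*Jg+\Theta,\qquad\Theta=v-J^*F(g)+J_g^*e^+.$$
Thus $\|\Theta\|_F\le\|v\|_F+C\mu\|g\|_F$. This decomposition bounds both brackets in (26).

For the second bracket, the RIP and $\|J\|^2\le3$ give
$$3\big(\|G_XY^\top\|_F^2+\|G_YX^\top\|_F^2\big)\ge\|Jg\|^2\ge\tfrac23\|g\|_F^2-\tfrac13\|\Theta\|_F^2.$$
For the first, write $2G_XX^\top=\mathcal A^*(Jg)YX^\top+\Theta_XX^\top$. By (5), its Frobenius norm is $O(\mu\|g\|_F+\|v\|_F)$. The same holds for $G_YY^\top$. Hence, for an absolute constant $C_1$,
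$$\|D^+\|_F^2-\|D\|_F^2\le-\tfrac49\|g\|_F^2+C_1\|v\|_F^2+C_1\mu^2\|g\|_F^2.$$

By (11), $\mathcal Q^+-\mathcal Q\le-\frac14\|v\|_F^2+C\mu\|g\|_F^2$. Take $c_1=1/(4C_1)$, and then take $c_2$ small enough. ∎

## Appendix F: Proof of Lemma 6

By (2), $\|X\|,\|Y\|\le3$. Put $M=XY^\top$ and $G=\mathcal A^*\mathcal A(M-M^\circ)$. Let $\hat M$ be obtained from $M$ by deleting the singular values that are at most $\theta$, so that $\|M-\hat M\|_F\le\sqrt r\,\theta$. Let $\Pi_1,\Pi_2$ be the projectors onto the column and row spaces of $\hat M$. For a matrix $S$, write
$$S_\perp=(I-\Pi_1)S(I-\Pi_2),\qquad S_\parallel=S-S_\perp.$$

**First-order information.** The gradient bound gives $\|GM^\top\|_F,\|M^\top G\|_F\le3\theta^2$. Hence $\|G\Pi_2\|_F,\|\Pi_1G\|_F\le3\theta$, and so $\|G_\parallel\|_F\le6\theta$.

**Second-order information.** We claim that
$$\|G_\perp\|\le(1+\delta)\sigma_r(\hat M)+C\theta.\tag{27}$$
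Assume $G_\perp\ne0$, and choose unit vectors $u_i\in\ker\Pi_i$ with $u_1^\top Gu_2=-\|G_\perp\|$. Put $S_1=X^\top X+\theta^2I$ and $S_2=Y^\top Y+\theta^2I$. These are the Gram matrices of $X$ and $Y$ with the rows of $\theta I$ appended. Weyl's inequality therefore gives
$$\tilde\sigma:=\sigma_r(S_1^{1/2}S_2^{1/2})\le\sigma_r(M)+7\theta.$$
A top pair of singular vectors of $S_2^{-1/2}S_1^{-1/2}$ yields $z_1,z_2\in\mathbb R^r$ with $z_i^\top S_iz_i=1$ and $\langle z_1,z_2\rangle=1/\tilde\sigma$. The Hessian bound in the direction $(u_1z_2^\top,\ u_2z_1^\top)$ gives
$$\frac{2\|G_\perp\|}{\tilde\sigma}\le(1+\delta)\big\|u_1(Yz_2)^\top+(Xz_1)u_2^\top\big\|_F^2+\theta^2(\|z_1\|^2+\|z_2\|^2).$$
If $\hat M$ has rank $r$, then $u_1^\top X=0$. The two rank-one matrices are then orthogonal, and the right side is at most $2(1+\delta)$. Otherwise, the right side is at most $4(1+\delta)$ and $\tilde\sigma\le8\theta$. Both cases give (27).

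**A consequence of the rank constraint.** Put $E=\hat M-M^\circ$ and $\Gamma=4\|E_\parallel\|_F^2+\|E_\perp\|_F^2$. We claim that
$$\sigma_r(\hat M)\|E_\perp\|_*\le\Gamma/4.\tag{28}$$
Let $L_i=\Pi_i+2^{-1/2}(I-\Pi_i)$ and $\tilde E=L_1EL_2=\hat M-L_1M^\circ L_2$. Then $\|\tilde E\|_F^2\le\Gamma/4$ and $\tilde E_\perp=E_\perp/2$.

Take a compact singular value decomposition $E_\perp=U\Sigma V^\top$, and put $S=-\sigma_r(\hat M)UV^\top$. By the Eckart–Young theorem, $\hat M$ is a best approximation of $\hat M+S$ of rank at most $r$. Comparing it with $L_1M^\circ L_2$ gives $\|\tilde E+S\|_F^2\ge\|S\|_F^2$. Expanding this inequality proves (28).

**Combining the bounds.** Put $H=4E_\parallel+E_\perp$. The columns of $2E\pm H$ lie in the sum of the column spaces of $\hat M$ and $M^\circ$, so these matrices have rank at most $2r$. Their squared Frobenius norms are $9\Gamma$ and $\Gamma$. By polarization,
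$$\langle\mathcal AE,\mathcal AH\rangle\ge\tfrac18\big(9(1-\delta)-(1+\delta)\big)\Gamma=\big(1-\tfrac54\delta\big)\Gamma.$$
On the other hand, (27), (28) and the bounds on $G_\parallel$ and $M-\hat M$ give
$$\langle\mathcal AE,\mathcal AH\rangle=\langle G,H\rangle+\langle\mathcal A(\hat M-M),\mathcal AH\rangle\le\tfrac14(1+\delta)\Gamma+C\sqrt r\,\theta\|E\|_F.$$
Thus $\frac34(1-2\delta)\Gamma\le C\sqrt r\,\theta\|E\|_F$. The lemma follows because $\Gamma\ge\|E\|_F^2$ and $\|M-\hat M\|_F\le\sqrt r\,\theta$. ∎

## Appendix G: Proof of Lemma 7

**Part (a).** Put $E=XY^\top-M$. Let $\Pi$ be the projector onto the column space of $M$, and let $\hat X=\Pi X$. The matrix $\hat XY^\top=M+\Pi E$ has $r$th singular value at least $\sigma/2$. Since $\|X\|,\|Y\|\le3$, both $\sigma_r(\hat X)$ and $\sigma_r(Y)$ are at least $\sigma/6$.

Define $\hat Y^\top=\hat X^\dagger M$, where $\dagger$ denotes the pseudoinverse. Then $\hat X\hat Y^\top=M$, and
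$$(X-\hat X)Y^\top=(I-\Pi)E,\qquad(Y-\hat Y)^\top=\hat X^\dagger E.$$
Each factor thus moves by at most $6\|E\|_F/\sigma$, which proves the claim.

**Part (b).** Write $R_0=(X,Y)$ and $R_1=(XP,YP^{-\top})$. Sharpness is unchanged when both factors are multiplied on the right by the same orthogonal matrix. By the polar decomposition, we may therefore assume that $P$ is symmetric positive definite. All four factors have singular values in $[\sigma/3,3]$, so $\|P\|,\|P^{-1}\|\le9/\sigma$.

Put $R_u=(XP^u,YP^{-u})$, which is a factorization of $M$. Its sharpness is
$$\lambda(R_u)=\max_{\|z\|=1}\Big(\|\mathcal A^*(z)YP^{-u}\|_F^2+\|\mathcal A^*(z)^\top XP^u\|_F^2\Big).$$
In an eigenbasis of $P$, the expression being maximized is a nonnegative combination of exponential functions of $u$. Hence $\lambda(R_u)$ is convex in $u$, which gives the first bound. The second follows from $\|R_0\|_F\lesssim\sqrt r$ and $\|P^{\pm u}-I\|\le2u\log(9/\sigma)$. ∎
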